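# Proper Scoring Rules as Mixtures of Misclassification Losses: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why is every proper scoring rule for a binary response a mixture of cost-weighted misclassification losses? We show that the answer can be read off the definition:

- Properness confines each increment of a partial loss to a certain interval.
- The integral that should represent this increment lies in the same interval. This proves that mixtures are proper and shows when they are strict.
- Along a fine partition the lengths of these intervals have an arbitrarily small sum. This proves that proper scoring rules are mixtures.

The proof uses no derivatives, no convex functions, and no integration by parts or exchange of integrals. It covers arbitrary discontinuities, infinite weight measures, and losses that are unbounded above or below.

**Keywords:** Proper scoring rules, Schervish representation, cost-weighted misclassification, canonical link, Stieltjes measures.

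# 1 Introduction

Suppose a forecast $q$ of a binary response $y$ incurs the loss $\ell_y(q)$. The loss is *proper* if its expectation is smallest when $q$ is the true probability of $y=1$. Buja, Stuetzle and Shen (2005), abbreviated **BSS**, base their study of such losses on an integral representation that goes back to Shuford, Albert and Massengill (1966), Savage (1971) and Schervish (1989). It has two halves:

- *Sufficiency*: Every weight measure $\omega$ on $(0,1)$ generates a proper scoring rule, which is strict iff $\omega$ charges every open interval. If $\int t(1-t)\,\omega(dt)<\infty$, the rule is the $\omega$-mixture of cost-weighted misclassification losses. These are Theorems 1 and 1' of BSS, who write out the proof under the integrability condition.
- *Necessity*: Every proper scoring rule arises from a weight measure. This is the harder half, for which BSS refer to Schervish (1989, Theorem 4.2).

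We prove both halves from one inequality. The closest earlier work is as follows:

- **Convex analysis**: The usual short proof passes to the concave function $\mathbf H(\eta)$, the minimal expected loss. It recovers the rule from the tangents of $\mathbf H$ (Savage 1971) and expands $\mathbf H$ by Taylor's formula, with a measure as second derivative. See Gneiting and Raftery (2007), Reid and Williamson (2011) and Ehm et al. (2016).
- **Discontinuous rules**: Pruss (2026) expresses one partial loss through the other without continuity assumptions, using level sets, Tonelli's theorem, Savage's representation and a differential equation. Okoroafor (2026, Lemma 5.1) represents bounded proper losses with a tie parameter at each atom of the measure. We use the same device.
- **Auctions**: Our inequality is the one behind Myerson's (1981) payment formula; Frongillo and Kash (2012) explain the connection with scoring rules. Apt and Heering (2022, proof of Lemma 8) bound the discrepancy between two of its solutions over one interval, as we do. They then differentiate and invoke a theorem of Goldowski and Tonelli.

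We instead add up the one-interval bounds. This is the classical argument for the integrability of monotone functions, and subdivision arguments also occur in the theory of revenue equivalence (see Vohra 2011). Thus neither the theorem nor the ingredients are new. Our contribution is the arrangement: comparing a partial loss directly with $\int t\,\omega(dt)$ yields the representation in one step.

# 2 Scoring rules, weights and ties

A *scoring rule* is a pair of functions $\ell_0,\ell_1:(0,1)\to\mathbb R$, with no regularity assumed. In the notation of BSS, $\ell_0(q)=L_0(q)$ and $\ell_1(q)=L_1(1-q)$. The forecasts $0$ and $1$, where losses may be infinite, are added in Section 5. The expected loss under the class 1 probability $\eta$ is

$$\mathbf R(\eta|q)\;=\;\eta\,\ell_1(q)+(1-\eta)\,\ell_0(q)\;=\;\ell_0(q)-\eta\,F(q)\,,\qquad F=\ell_0-\ell_1\,. \tag{1}$$

The function $F$ is the canonical link of BSS (Section 16).

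**Definition:** *A scoring rule is "proper" if $\mathbf R(\eta|q)\ge\mathbf R(\eta|\eta)$ for all $q\ne\eta$ in $(0,1)$. It is "strict" if all these inequalities are strict.*

A *weight* is a non-negative Borel measure $\omega$ on $(0,1)$ that is finite on compact subintervals. Since $\omega$ may have atoms, limits of integration need a convention, and we treat all conventions at once. A *tie rule* is any function $\theta:(0,1)\to[0,1]$. For $p,q\in[0,1]$ put

$$s_q(t)=1_{[t<q]}+\theta(t)\,1_{[t=q]}\,,\qquad \int_p^q g(t)\,\omega(dt)\;=\;\int_{(0,1)} g(t)\,[s_q(t)-s_p(t)]\,\omega(dt)\,. \tag{2}$$

Thus $s_q(t)$ is the probability of choosing class 1 when the forecast is $q$, the threshold is $t$, and ties go to class 1 with probability $\theta(t)$. The conventions of BSS are the constant tie rules; $\theta\equiv0$ means integration over $[p,q)$.

The integrals (2) are additive over adjacent intervals. For $p<q$ the factor $s_q-s_p$ equals $1$ on $(p,q)$, $1-\theta(p)$ at $p$, $\theta(q)$ at $q$, and $0$ elsewhere.

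Besides basic properties of integrals, we use only the existence of the measure with a given distribution function (Folland 1999, Theorem 1.16). For every non-decreasing $F:(0,1)\to\mathbb R$ there is a unique weight $\omega$ such that, for $0<p<q<1$,

$$\omega((p,q))=F(q-)-F(p+)\,,\qquad \omega(\{q\})=F(q+)-F(q-)\,. \tag{3}$$

# 3 Properness is a two-sided bound on increments

For $0<p<q<1$ write $\Delta g=g(q)-g(p)$.

**Proposition:** *A scoring rule is proper iff*

$$p\,\Delta F\;\le\;\Delta\ell_0\;\le\;q\,\Delta F\qquad\text{for all } p<q\,. \tag{4}$$

*It is strict iff both inequalities are always strict.*

For the **proof**, note that by (1) the left inequality is $\mathbf R(p|q)\ge\mathbf R(p|p)$ and the right one is $\mathbf R(q|p)\ge\mathbf R(q|q)$. $\square$

Integrals satisfy a bound of the same form, because $p\le t\le q$ on the range of integration:

$$p\int_p^q\omega(dt)\;\le\;\int_p^q t\,\omega(dt)\;\le\;q\int_p^q\omega(dt)\,. \tag{5}$$

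Both inequalities are strict if $\omega((p,q))>0$. The theorem follows by comparing (4) with (5).

# 4 Proper scoring rules are integrals of weights

**Theorem 1:** *A scoring rule is proper iff there are a weight $\omega$, a tie rule $\theta$ and constants $C_0,C_1$ such that*

$$\ell_1(q)=C_1+\int_q^{f_1}(1-t)\,\omega(dt)\,,\qquad \ell_0(q)=C_0+\int_{f_0}^q t\,\omega(dt)\qquad(0<q<1)\,. \tag{6}$$

*Here $f_0,f_1\in[0,1]$ are fixed limits for which the integrals are finite; $f_0=f_1=\frac12$ always qualifies. The rule (6) is strict iff $\omega$ gives positive mass to every non-empty open subinterval of $(0,1)$.*

**Proof:** A function is determined up to a constant by its increments, so (6) is equivalent to

$$\Delta F=\int_p^q\omega(dt)\,,\qquad \Delta\ell_0=\int_p^q t\,\omega(dt)\qquad\text{for all } p<q\,. \tag{7}$$

*Sufficiency and strictness.* Under (7), the bound (5) is (4). Hence the rule is proper, and it is strict if $\omega$ charges every open interval. If $\omega$ vanishes on an open interval, both losses are constant there and the rule is not strict.

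*Necessity.* Assume (4). Its outer terms give $(q-p)\,\Delta F\ge0$, so $F$ is non-decreasing. Let $\omega$ be its measure (3). Since $F(t-)\le F(t)\le F(t+)$, we can choose $\theta(t)\in[0,1]$ with $F(t)-F(t-)=\theta(t)\,\omega(\{t\})$. Then

$$\int_p^q\omega(dt)=[F(p+)-F(p)]+[F(q-)-F(p+)]+[F(q)-F(q-)]=\Delta F\,,$$

which is the first identity in (7).

Now (4) and (5) place $\Delta\ell_0$ and $\int_p^q t\,\omega(dt)$ in the same interval $[p\,\Delta F,\;q\,\Delta F]$, so they differ by at most $(q-p)\,\Delta F$. Apply this to each piece of the partition $p=t_0<\dots<t_n=q$ into $n$ equal parts, and add:

$$\Big|\,\Delta\ell_0-\int_p^q t\,\omega(dt)\,\Big|\;\le\;\sum_{i=1}^n\frac{q-p}{n}\,\big[F(t_i)-F(t_{i-1})\big]\;=\;\frac{(q-p)\,\Delta F}{n}\,. \tag{8}$$

Since $n$ is arbitrary, the second identity in (7) follows. $\square$

The proof identifies the weight as the measure of $F=\ell_0-\ell_1$. For the standard examples, with constant factors retained:

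- Boosting loss: $F(q)=(2q-1)\,[q(1-q)]^{-1/2}$ and $\omega(dq)=\frac12[q(1-q)]^{-3/2}\,dq$.
- Log-loss: $F(q)=\log\frac{q}{1-q}$ and $\omega(dq)=[q(1-q)]^{-1}\,dq$.
- Squared error loss: $F(q)=2q-1$ and $\omega(dq)=2\,dq$.
- Misclassification loss: $F$ jumps from $-1$ to $1$ at $\frac12$, and $\omega=2\,\delta_{1/2}$.

# 5 Uniqueness, and the forecasts 0 and 1

The remaining details follow from (7).

- **Uniqueness:** Shrinking the interval in (7) to a point $t$ from either side gives
$$F(t)-F(t-)=\theta(t)\,\omega(\{t\})\,,\qquad F(t+)-F(t)=(1-\theta(t))\,\omega(\{t\})\,.$$
Together with (7) this forces (3). So the rule determines $\omega$, and it determines $\theta$ at the atoms. In particular, left-continuous rules are represented with $\theta\equiv0$, which is Schervish's form, and right-continuous rules with $\theta\equiv1$.

- **Sufficiency on $[0,1]$:** Formula (6) also defines losses at $q=0$ and $q=1$, possibly infinite. By monotone convergence they are the limits of the interior losses. For $\eta,q\in(0,1)$, (1) and (7) give
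$$\mathbf R(\eta|q)-\mathbf R(\eta|\eta)=\int_\eta^q(t-\eta)\,\omega(dt)\,, \tag{9}$$
and this passes to the limits $q=0,1$. (If the expected loss there has the form $\infty-\infty$, we define it by this limit, which is $+\infty$.) The integral is non-negative, and it is positive if $\omega$ charges the open interval between $\eta$ and $q$. For $\eta=0$ and $\eta=1$, with $0\cdot\infty=0$, the expected losses are $\ell_0$ and $\ell_1$. These are non-decreasing and non-increasing respectively, strictly so if $\omega$ charges every open interval. Hence properness and the strictness criterion hold for all $\eta,q\in[0,1]$.

- **Necessity on $[0,1]$:** A proper rule on $[0,1]$ that is finite in the interior satisfies (6) there, by Theorem 1. By the previous item, it satisfies (6) at an endpoint iff its values there are the limits of its interior values. This proviso cannot be dropped: raising $\ell_1(0)$ in squared error loss preserves properness and changes nothing in the interior.

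# 6 Rules bounded below are mixtures of misclassification losses

Let a false positive cost $c$ and a false negative $1-c$. Classifying at the threshold $c$ then incurs the losses

$$\ell_{0,c}(q)=c\,s_q(c)\,,\qquad \ell_{1,c}(q)=(1-c)\,(1-s_q(c))\,.$$

For $\theta\equiv0$ these are $c\,1_{[q>c]}$ and $(1-c)\,1_{[q\le c]}$, as in BSS. Write $\mathbf R_c$ for the corresponding expected loss.

**Theorem 1':** *A proper scoring rule is bounded below iff its weight satisfies $\int_0^1t(1-t)\,\omega(dt)<\infty$. In that case, after subtracting constants so that $\inf\ell_0=\inf\ell_1=0$,*

$$\ell_y(q)=\int_0^1\ell_{y,c}(q)\,\omega(dc)\quad(y=0,1)\,,\qquad \mathbf R(\eta|q)=\int_0^1\mathbf R_c(\eta|q)\,\omega(dc)\,. \tag{10}$$

*The same mixture formula holds for the average loss over any finite sample.*

For the **proof**, (7) and monotone convergence give

$$\ell_0(q)-\inf\ell_0=\int_0^q t\,\omega(dt)\,,\qquad \ell_1(q)-\inf\ell_1=\int_q^1(1-t)\,\omega(dt)\,.$$

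For $0<q<1$, both integrals are finite iff $\int_0^1t(1-t)\,\omega(dt)<\infty$. Since $s_0=0$ and $s_1=1$ on $(0,1)$, they are by definition (2) the integrals of $\ell_{0,c}(q)$ and $\ell_{1,c}(q)$ in (10). Expected losses and sample averages are finite non-negative combinations of these. $\square$

# 7 Summary and Discussion

We derived the integral representation from the fact that the definition of properness, (4), has the same form as the elementary bound (5) on an integral. The savings over earlier proofs are as follows:

- **Sufficiency** already has a short proof in BSS, and the gain here is modest. Working with increments reduces it to a substitution, and removes the need for a figure, an integrability assumption or a fixed convention for atoms.
- **Necessity** is where the main gain lies. Written out for non-smooth rules, the convex-analytic proof has four steps:
  1. Show that $\mathbf H$ is concave with supergradient $-F$.
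  2. Show that $\mathbf H$ is the integral of this supergradient.
  3. Form the measure of $F$, accounting for the values of $F$ at its jumps.
  4. Integrate by parts, or exchange two integrals, and return from $\mathbf H$ to the losses.

  The present proof keeps step 3, since the theorem asserts that a measure exists. It replaces steps 1, 2 and 4 by the single sum (8), which is no more work than an elementary proof of step 2 alone.
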